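\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\avar}{avar}
\allowdisplaybreaks

\title{Rejection Sets the Rate: Exact Convergence Exponents of MASLA for Semialgebraic Potentials of at Least Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis-adjusted Langevin samplers preserve their target at every step size, but they often fail to be geometrically ergodic. We determine how fast the Metropolis-adjusted subdifferential Langevin algorithm (MASLA) then converges, in fixed dimension and at any fixed step size. Suppose that the potential and the drift are locally bounded and semialgebraic, or globally subanalytic, and that the potential grows at least linearly. The total variation distance, maximized over any ball of initial points, decays in exactly one of three ways: at least geometrically, as $\exp(-n^{\theta+o(1)})$ with rational $\theta\in(0,1)$, or as $\exp(-(c+o(1))(\log n)^\theta)$ with rational $\theta>0$. The one-step acceptance probability determines the regime and its exponent. The same method shows that, for locally bounded tame data with at least quadratic growth, the chain of accepted moves has a spectral gap at every step size. In that setting it also identifies all square-integrable functions with finite asymptotic variance. For ReLU regression of depth $D\geq2$ with squared loss and a Gaussian prior, MASLA is in the third regime with $\theta=1/D$, which is slower than every polynomial rate. Clipping the drift gives at least stretched-exponential convergence.
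\end{abstract}

\section{Introduction}
\label{sec:intro}
A Markov chain that targets $\pi(x)\propto e^{-U(x)}$ is useful for Bayesian computation only if its law approaches $\pi$ and its averages have controlled fluctuations. The Metropolis--Hastings (MH) correction makes $\pi$ invariant for a discretized Langevin diffusion, even when the discretization itself explodes. It does so by rejecting proposals. If the rejection probability is not essentially bounded away from one, the corrected chain cannot be geometrically ergodic \citep{RT96b}. This paper finds the rate that replaces the geometric one.

\paragraph{Nonsmooth and nonconvex sampling.}
\citet{Ning25} introduced MASLA, whose drift is a selection from a conservative field \citep{BP21}, such as the output of automatic differentiation. That paper proves geometric ergodicity for a positive-definite quadratic plus a Lipschitz perturbation with a bounded conservative field, below a step-size threshold. Its motivation is broader and includes tame potentials and models with nonsmooth activations. Two of its own experiments lie outside the theorem: a Gaussian target with an unstable step size, and a nonsmooth quartic target. A rate theorem for such problems must allow superlinear drifts, discontinuous selections, and valleys that become arbitrarily narrow at infinity.

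\paragraph{Related approaches.}
For the smooth algorithm (MALA), \citet{RT96a} give sufficient conditions for geometric ergodicity and show that it fails for light tails. \citet{DM22} give conditions that are easier to verify, and \citet{LT26} bound the spectral gap for strongly log-concave targets with a smooth-plus-Lipschitz potential. \citet{JH00} characterize geometric ergodicity of random-walk Metropolis by its rejection probability, for superexponential targets. For superlinear drifts, \citet{BH13} prove convergence of MALA up to an error that is small in the step size but does not vanish with time. Subgeometric drift conditions give rates for heavy tails \citep{DFMS04,JR07}, and weak Poincar\'e inequalities turn functional inequalities into rates \citep{RW01,ALPW22}. The closest work is \citet{DL18}. They characterize finite asymptotic variance when the chain of accepted moves, or jump chain \citep{DR11}, is variance bounding, and they verify this hypothesis for the independence sampler. The obstruction caused by long holding times goes back to \citet{Rob99}. We know of no earlier general spectral gap theorem for the jump chain of a Langevin sampler, and of no classification of its nongeometric rates.

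\paragraph{Our approach and contributions.}
We study the joint law of a state and its accepted successor. At a suitable scale, its sublevel sets are nearly products, so the chain can move along them however thin they are. Tame geometry then shows that they lead downhill without losing much volume. This gives the following results.
\begin{itemize}
\item \textbf{A spectral gap for accepted moves.} If the potential and drift are locally bounded and tame, and the potential grows at least quadratically, the jump chain has a spectral gap at every step size. The asymptotic variance of each square-integrable function is then comparable to an explicit integral (Theorem~\ref{thm:jump}).
\item \textbf{A classification of rates.} If the data are locally bounded and globally subanalytic, and the potential grows at least linearly, only three regimes occur. We prove matching upper and lower exponents in both nongeometric regimes (Theorem~\ref{thm:rates}).
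\item \textbf{Rates for concrete targets.} We compute the exponents for the two experiments above and for ReLU regression with squared loss and a Gaussian prior. Under the hypotheses of Theorem~\ref{thm:rates}, a bounded drift excludes the slowest regime.
\end{itemize}

\section{Motivation: what does the Metropolis correction cost?}
\label{sec:motivation}
The opening example of \citet{Ning25} has target $N(0,\sigma^2)$ and step size $\gamma=2.5\sigma^2$. The proposal mean is $-1.5x$, so the unadjusted chain explodes. The adjusted chain accepts a move from a distant point $x$ with probability roughly $e^{-x^2/(40\sigma^2)}$.

By reversibility, a region that is hard to leave is also hard to enter. After $n$ steps the chain has therefore missed most of the mass at points whose acceptance probability is well below $1/n$. In this example that mass is $n^{-20+o(1)}$. This is only a lower bound on the error, since the accepted moves might themselves explore slowly. Their displacement in $|x|$ is indeed only of order $1/|x|$. Our results show that they cause no further loss, and the error is exactly $n^{-20+o(1)}$ (Section~\ref{sec:gaussian}).

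\section{Tame fields and the MASLA algorithm}
\label{sec:setup}
Write $\lambda$ for Lebesgue measure in any dimension. Let $U:\RR^d\to\RR$ be the potential and $\beta:\RR^d\to\RR^d$ the drift. In MASLA, $U$ is locally Lipschitz and $\beta$ is a fixed selection from a conservative field, so $\beta=\nabla U$ almost everywhere \citep{BP21}. The two main theorems do not need this relation. They also cover clipped drifts and Gaussian random-walk Metropolis, for which $\beta=0$.

\begin{itemize}
\item[(A)] $U$ and $\beta$ are bounded on bounded sets and \emph{tame}, that is, definable in a common o-minimal structure on the real field.
\item[(G$_\alpha$)] $U(x)\geq c\|x\|^\alpha-C$ for some $c>0$ and $C<\infty$. We use $\alpha=1$ and $\alpha=2$.
\end{itemize}
Semialgebraic functions are globally subanalytic, and globally subanalytic functions are tame. Below, \emph{subanalytic} always means globally subanalytic. ReLU networks with piecewise polynomial losses are semialgebraic, as are their automatic derivatives under a fixed convention at the kinks. Logistic, softmax and Poisson likelihoods are tame \citep{Wil96}, although in general not subanalytic.

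Fix $\gamma>0$ and put $m(x)=x-\gamma\beta(x)$. The proposal from $x$ is $N(m(x),2\gamma I_d)$, with density $q_\gamma(x,\cdot)$. Define
\begin{equation}
A(x,y)=U(x)+\frac{\|y-m(x)\|^2}{4\gamma},\qquad W(x,y)=\max\{A(x,y),A(y,x)\}.
\label{eq:W}
\end{equation}
With $c_\gamma=(4\pi\gamma)^{-d/2}$, the accepted-move density and the acceptance probability are
\begin{equation}
p(x,y)=\min\Big\{q_\gamma(x,y),\frac{\pi(y)}{\pi(x)}q_\gamma(y,x)\Big\}=c_\gamma e^{U(x)-W(x,y)},
\qquad a(x)=\int p(x,y)\,dy.
\label{eq:p}
\end{equation}
The MASLA kernel and its jump chain are
\[
R(x,dy)=p(x,y)\,dy+(1-a(x))\delta_x(dy),\qquad \widetilde R(x,dy)=\frac{p(x,y)}{a(x)}\,dy.
\]
Since $W$ is symmetric, they are reversible with respect to $\pi$ and $\widetilde\pi\propto a\pi$, respectively. For a ball $K$ of positive radius and $f\in L^2(\pi)$, set
\[
\Delta_K(n)=\sup_{x\in K}\sup_{S\text{ Borel}}|R^n(x,S)-\pi(S)|,\qquad
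\avar(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}_\pi\Big(\sum_{k<n}f(X_k)\Big)\in[0,\infty].
\]
When $\avar(f)<\infty$, the stationary chain satisfies the central limit theorem for $f$ \citep{KV86}. Constants $c,C,N$ are positive and may change from line to line. They may depend on $U,\beta,\gamma,d$ and $K$, but never on $n$ or $f$.

\section{Convergence guarantees}
\label{sec:theory}
\subsection{The accepted moves have a spectral gap}

\begin{theorem}[Spectral gap of the jump chain]
\label{thm:jump}
Assume {\rm(A)} and {\rm(G$_2$)}. For every $\gamma>0$ the following hold.
\begin{enumerate}
\item[(a)] The norm of $\widetilde R$ on the mean-zero subspace of $L^2(\widetilde\pi)$ is less than one.
\item[(b)] For every $f\in L^2(\pi)$, with infinite values allowed,
\[
c\int\frac{(f-\pi f)^2}{a}\,d\pi\leq\avar(f)\leq C\int\frac{(f-\pi f)^2}{a}\,d\pi.
\]
\item[(c)] For every ball $K$ and every $n\geq1$,
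\[
\tfrac12\pi(a\leq c/n)\leq\Delta_K(n)\leq C\inf_{0<s\leq1}\big\{\pi(a\leq s)+e^{-cns}\big\}.
\]
\end{enumerate}
\end{theorem}

There is no upper bound on the growth of the drift and no restriction on the step size. Condition (G$_2$) holds for every loss that is bounded below, combined with a Gaussian prior.

\subsection{Exact exponents for subanalytic potentials}
The worst acceptance probability below level $t$ is
\[
\underline a(t)=\essinf\{a(x):U(x)<t\}.
\]
We also use the \emph{rejection barrier} and its profile, which involve no integration:
\begin{equation}
b(x)=\essinf_{y}W(x,y)-U(x)\geq0,\qquad \Gamma(t)=\esssup\{b(x):U(x)<t\}.
\label{eq:barrier}
\end{equation}

\begin{theorem}[Classification of rates]
\label{thm:rates}
Let $U$ and $\beta$ be locally bounded and subanalytic, and assume {\rm(G$_1$)}. For every $\gamma>0$, exactly one of the following holds, with the stated conclusion for every ball $K$.
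\begin{enumerate}
\item[(I)] $\essinf a>0$. Then $\Delta_K(n)\leq Ce^{-cn}$.
\item[(II)] $\underline a(t)=t^{-\kappa+o(1)}$ for a rational $\kappa>0$. Then
\[
\Delta_K(n)=\exp\big(-n^{1/(1+\kappa)+o(1)}\big).
\]
\item[(III)] $-\log\underline a(t)\sim c_*t^\kappa$ for some $c_*>0$ and a rational $\kappa>0$. Then
\[
\Delta_K(n)=\exp\Big(-(1+o(1))\Big(\frac{\log n}{c_*}\Big)^{1/\kappa}\Big).
\]
\end{enumerate}
Regime {\rm(III)} occurs exactly when $\Gamma$ is unbounded, and in that case $\Gamma(t)\sim c_*t^\kappa$.
\end{theorem}

Polynomial rates are the case $\kappa=1$ of (III). The lower bounds concern the worst initial point in $K$, and the constants are not explicit in the dimension.

\paragraph{Proof outline.}
Suppose that $(x,y')$ and $(x',y)$ lie in $\{W\leq t\}$ and are within $O(t^{-1/2})$ of each other. Because $A$ is quadratic in its second argument, $W(x,y)\leq t+O(1)$. No continuity of $U$ or $\beta$ is needed. The Dirichlet form therefore controls all fluctuations on a small piece of $\{W\leq t\}$, even if that piece is thin or disconnected.

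It remains to connect each piece to lower levels without passing through pieces of much smaller volume. Volume is not a definable function. We instead compress each piece to a definable down-set of the same volume, and show by curve selection that every point of this set persists at a nearby lower level. A path argument then gives a weighted Poincar\'e inequality. Under (G$_2$), a displacement of order $t^{-1/2}$ lowers the level by a constant, so the weight is $a$ itself. Appendix~\ref{app:proofs} contains the full proofs.

\begin{corollary}[Gradient and clipped drifts]
\label{cor:drift}
Let $U$ and $\beta$ be locally bounded and subanalytic, and let $\gamma>0$.
\begin{enumerate}
\item[(a)] Assume that $U$ is locally Lipschitz, that {\rm(G$_2$)} holds, and that $\beta=\nabla U$ almost everywhere. Define the rational number $\kappa$ by $\esssup_{U<t}\|\nabla U\|^2\asymp t^\kappa$. If $\kappa\leq1$, then $\Delta_K(n)=O(n^{-\epsilon})$ for some $\epsilon>0$. If $\kappa>1$, regime {\rm(III)} holds with this $\kappa$, and $\avar(\mathbf 1_S)=\infty$ whenever $0<\pi(S)<1$.
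\item[(b)] Assume {\rm(G$_1$)} and that $\beta$ is bounded. Then {\rm(I)} or {\rm(II)} holds, and $\avar(f)<\infty$ for every Borel $f$ of polynomial growth.
\end{enumerate}
\end{corollary}

In the setting of (a), convergence is thus at least polynomial if and only if $(1+U-\inf U)^{1/2}$ is globally Lipschitz. This criterion does not involve the step size.

\paragraph{A nonsmooth nonconvex example.}
Let $\Phi_x$ be a fully connected network with $D$ affine layers separated by ReLU activations. The vector $x$ collects all weights and biases. For finitely many observations $(\xi_i,\eta_i)$, with some $\xi_i\neq0$, let
\begin{equation}
U(x)=\tfrac12\sum_i\|\Phi_x(\xi_i)-\eta_i\|^2+\tfrac12\|x\|^2.
\label{eq:relu}
\end{equation}

\begin{corollary}[Depth determines the exponent]
\label{cor:relu}
For \eqref{eq:relu} with $D\geq2$, let $\beta$ be computed by backpropagation with a fixed value of $\mathrm{ReLU}'(0)$. For every $\gamma>0$ there is $c>0$ such that, for every ball $K$,
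\[
\Delta_K(n)=\exp\big(-(c+o(1))(\log n)^{1/D}\big).
\]
If $\beta$ is replaced by $\beta/\max\{1,\|\beta\|/\Lambda\}$ for any $\Lambda>0$, then $\Delta_K(n)\leq C\exp(-n^\theta)$ for some $\theta>0$.
\end{corollary}

\section{Worked examples}
\label{sec:examples}
\subsection{The Gaussian target beyond the stability limit}
\label{sec:gaussian}
Take $U(x)=x^2/(2\sigma^2)$ and $u=\gamma/\sigma^2>2$, so that $m(x)=(1-u)x$. If $|y|\leq|x|$, then $|y-m(x)|\geq(u-2)|x|$. If $|y|\geq|x|$, then $U(y)\geq U(x)$ and $|x-m(y)|\geq(u-2)|x|$. All of these are equalities at $y=-x$. Hence $b=(u-2)^2U/(2u)$, and Theorem~\ref{thm:rates} gives
\[
\Delta_K(n)=n^{-2u/(u-2)^2+o(1)}.
\]
At $u=2.5$ the exponent is $20$.

\subsection{The nonsmooth quartic potential}
Take $U(x)=\sum_i(x_i^4/4-x_i^2+|x_i|)$ and $\beta_i(x)=x_i^3-2x_i+\operatorname{sign}(x_i)$, as in \citet{Ning25}. As $\|x\|\to\infty$, we have $\|m(x)\|^2\sim\gamma^2\sum_ix_i^6$ and $U(x)=o(\|m(x)\|^2)$.

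Choosing $y$ in the unit ball gives $b(x)\leq(1+o(1))\|m(x)\|^2/(4\gamma)$. Conversely, fix $\epsilon\in(0,1)$. If $\|y\|\leq\epsilon\|m(x)\|$, then $\|y-m(x)\|\geq(1-\epsilon)\|m(x)\|$. Otherwise $U(y)\geq c\epsilon^4\|m(x)\|^4-C$. Thus $b(x)\sim\frac\gamma4\sum_ix_i^6$. Since $\sum_ix_i^6\leq(\sum_ix_i^4)^{3/2}$, with equality on the axes, $\Gamma(t)\sim2\gamma t^{3/2}$. In every fixed dimension,
\[
\Delta_K(n)=\exp\Big(-(1+o(1))\Big(\frac{\log n}{2\gamma}\Big)^{2/3}\Big).
\]
A smaller step improves the constant but not the exponent. By Corollary~\ref{cor:drift}, every histogram frequency of a bounded interval of one coordinate has infinite asymptotic variance. The responsible states are very rare when $\gamma$ is small, so this is compatible with accurate histograms in finite runs.

\subsection{The effect of clipping}
Let $U(x)=x_1^2+x_1^2x_2^2+x_2^2$, a standard target on which random-walk Metropolis is not geometrically ergodic \citep{JH00}. Here $\|\nabla U\|^2\leq C(1+U)^2$, and this order is attained near $x_2=1$. For $\beta=\nabla U$, Corollary~\ref{cor:drift} gives $-\log\Delta_K(n)\sim c\sqrt{\log n}$.

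Now let $\beta$ be bounded and subanalytic. By the symmetries of $U$, it suffices to consider $x_1\geq x_2\geq0$ with $x_1$ large. Take $y_1\in[x_1-2,x_1-1]$. Take $y_2\in[x_2-1,x_2]$ if $x_2\geq1$, and $|y_2|\leq\frac12x_1^{-1/2}$ otherwise. Then $U(y)\leq U(x)$ and $\|y-x\|\leq3$, so $a(x)\geq cU(x)^{-1/4}$.

Conversely, suppose that $|x_2|\leq1/x_1$ and $W(x,y)<U(x)+\log^2x_1$. Then $\|y-x\|\leq C\log x_1$ and $y_2^2\leq C(\log x_1)/x_1$. The remaining $y$ contribute less than any power of $1/x_1$ to \eqref{eq:p}, so $a(x)\leq x_1^{-1/2+o(1)}$. Regime (II) therefore holds with $\kappa=1/4$:
\[
\Delta_K(n)=\exp(-n^{4/5+o(1)}).
\]

\section{Conclusion}
For locally bounded subanalytic data with at least linear growth, one-step acceptance probabilities determine the convergence regime of MASLA and its exponent. For locally bounded tame data with at least quadratic growth, the accepted moves always have a spectral gap. These are asymptotic results at fixed dimension and step size. Explicit dimension dependence, and exact exponents for potentials of sublinear growth, remain open.

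\appendix
\section{Mathematical background and full proofs}
\label{app:proofs}
Section~\ref{sec:tame} collects the geometric tools, and Section~\ref{sec:hardy} proves the main inequality. Sections~\ref{sec:jumpproof}--\ref{sec:corproof} derive the theorems and corollaries.

Throughout, (A) and (G$_1$) hold. Adding a constant to $U$ changes none of the conclusions, so we assume $U\geq1$. Then (G$_\alpha$) reads $\|x\|^\alpha\leq CU(x)$. Since $e^{-\epsilon U}$ is integrable,
\begin{equation}
\pi(U\geq t)\leq C_\epsilon e^{-(1-\epsilon)t},\qquad 0<\epsilon<1.
\label{eq:tail}
\end{equation}
The measure $\nu(dx,dy)=\pi(x)p(x,y)\,dx\,dy$ is symmetric, has marginals $a\pi$, and has density proportional to $e^{-W}$. Put
\[
\cE(f)=\frac12\int(f(x)-f(y))^2d\nu,\qquad \cE^+(f)=\frac12\int(f(x)+f(y))^2d\nu\geq\cE(|f|).
\]
For a ball $B$, the function $W$ is bounded on $B\times B$. Thus $\inf_Ba>0$. Writing $f_B$ for the Lebesgue mean of $f$ on $B$, we also obtain
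\begin{equation}
\int_B(f-f_B)^2d\lambda\leq C_B\,\cE(f),\qquad \int_Bf^2d\lambda\leq C_B\,\cE^+(f).
\label{eq:local}
\end{equation}

\subsection{Tame geometry and compression}
\label{sec:tame}
We use the following standard facts \citep{vdD98,vdDM96}. Real parameters are allowed in definitions.
\begin{itemize}
\item[(T1)] A set given by a first-order formula in definable objects is definable. An unbounded definable subset of $(0,\infty)$ contains a half-line. A definable family of nonempty sets has a definable selection.
\item[(T2)] A definable function on a half-line is eventually $C^1$ and monotone, and its derivative is definable.
\item[(T3)] The members of a definable family of subsets of $\RR$ have a bounded number of components. For bounded members, length is therefore a definable function of the parameter.
\item[(T4)] Definable sets are Borel, and have positive measure exactly when they have nonempty interior. Hence essential infima and suprema in definable families are definable. Definable functions are continuous almost everywhere.
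\end{itemize}
Two more facts hold in the subanalytic structure.
\begin{itemize}
\item[(S1)] A subanalytic function on a half-line is eventually zero or asymptotic to $ct^q$, with $c\neq0$ and $q\in\mathbb Q$. Applying this to the inradius, truncated at one, shows that a subanalytic family $(S_t)$ of sets of positive measure satisfies $\lambda(S_t)\geq t^{-N}$ for large $t$.
\item[(S2)] The domain of a subanalytic function $v(t,s)$ is a finite union of graphs and bands $\{\xi_-(t)<s<\xi_+(t)\}$ over subanalytic sets of $t$, with subanalytic or infinite boundaries, such that on each band
\[
v(t,s)=g(t)\,|s-\vartheta(t)|^q\,u(t,s).
\]
Here $g,\vartheta$ are subanalytic, $q\in\mathbb Q$, and $|u|$ lies between two positive constants. This is the planar case of the preparation theorem of Parusi\'nski and Lion--Rolin; see \citet[Theorem~2.4]{CM11}.
\end{itemize}

Our main geometric device is the classical coordinatewise compression, a one-sided form of iterated Steiner symmetrization. For a bounded Borel set $S\subset\RR$, put $\cN(S)=(0,\lambda(S))$. For a bounded Borel set $S\subset\RR^k$, let $S^s$ be the set of $z\in\RR^{k-1}$ whose section $\{r:(z,r)\in S\}$ has length greater than $s$. Define recursively
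\[
\cN(S)=\{(\ell,s):s>0,\ \ell\in\cN(S^s)\}\subset(0,\infty)^k.
\]

\begin{lemma}[Compression]
\label{lem:compress}
The map $\cN$ preserves volume and inclusion, and sends definable families to definable families. If $\ell\in\cN(S)$ and $0<\ell'\leq\ell$ coordinatewise, then $\ell'\in\cN(S)$. If $S$ lies in a coordinate cube of side $L$, then $\cN(S)\subset(0,L)^k$. In that case $V(S):=\sup\{\prod_i\ell_i:\ell\in\cN(S)\}$, with $\sup\varnothing=0$, satisfies
\begin{equation}
V(S)\leq\lambda(S)\leq\epsilon^{-k}L^{k\epsilon}V(S)^{1-\epsilon},\qquad 0<\epsilon<1.
\label{eq:proxy}
\end{equation}
\end{lemma}

\begin{proof}
All assertions before \eqref{eq:proxy} follow by induction on $k$. Use the identity $\lambda(S)=\int_0^\infty\lambda(S^s)\,ds$, fact (T3), and the fact that $S^s$ increases with $S$ and decreases with $s$. If $\ell\in\cN(S)$, then $\prod_i(0,\ell_i]\subset\cN(S)$, which gives the lower bound in \eqref{eq:proxy}. For the upper bound, integrate $\mathbf 1_{\cN(S)}(\ell)\leq(V(S)/\prod_i\ell_i)^{1-\epsilon}$ over $(0,L)^k$.
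\end{proof}

\subsection{The main inequality}
\label{sec:hardy}
Fix $M>0$ and one of the following choices of parameters:
\[
\alpha=2,\ \rho=\tfrac12,\ \sigma=0;\qquad\text{or}\qquad \alpha=1,\ \rho\in\mathbb Q\cap[0,\tfrac12],\ \sigma=\rho.
\]
In both cases $\sigma=\rho+1/\alpha-1$. Assume (G$_\alpha$). Write $z=(x,y)\in\RR^{2d}$ and define
\[
G=\big\{z:\ \|y-m(x)\|\leq MW(z)^\rho,\ \ \|x-m(y)\|\leq MW(z)^\rho\big\}.
\]
By \eqref{eq:W}, $G=\RR^{2d}$ when $\rho=1/2$ and $M=2\sqrt\gamma$. Put $N_0=4d+5$.

\begin{proposition}
\label{prop:hardy}
There are a ball $B$ and a constant $C$, depending also on $M$ and $\rho$, such that for every $f\in L^2(a\pi)$,
\[
\int_Gf(x)^2\,W^{-N_0\sigma}\,d\nu\leq C\,\cE(f)+C\int_Bf^2d\lambda.
\]
\end{proposition}

For $z\in\RR^{2d}$, $t\geq1$ and $L>0$, consider the local piece
\[
H_L(z,t)=\{z'\in G:\ \|z'-z\|_\infty\leq Lt^{-\rho},\ W(z')\leq t\}.
\]
Since $W\geq\max\{U(x),U(y)\}$, there is $C_0$ such that $\|z\|_\infty\leq C_0t^{1/\alpha}$ whenever $H_1(z,t)\neq\varnothing$. Write $t^-=t-t^{-\sigma}$ and $C_1=4C_0$.

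\begin{lemma}[Descent]
\label{lem:descent}
There is $t_0\geq2$ with the following property. If $t\geq t_0$ and $t\ell\in\cN(H_1(z,t))$, then some $z^-$ satisfies
\[
\|z^--z\|_\infty\leq C_1t^{-\rho},\qquad t^-\ell\in\cN(H_1(z^-,t^-)).
\]
\end{lemma}

\begin{proof}
We follow a definable curve of counterexamples, in the spirit of \citet{Kur98}. By Lemma~\ref{lem:compress}, the set of $t$ at which the assertion fails is definable. Suppose that it is unbounded. By (T1), there are definable functions $z(t)$ and $\ell(t)$ that give a counterexample for every large $t$.

Each $\ell_i(t)$ lies in $(0,2/t)$. By (T2) it is eventually nonincreasing, so $\ell(t)\leq\ell(t^-)$ for large $t$. Since $t^-\ell(t^-)\in\cN(H_1(z(t^-),t^-))$, Lemma~\ref{lem:compress} shows that $t^-\ell(t)$ belongs to the same set.

By (T2), $z_i'(t)t^{1-1/\alpha}$ has a limit in $[-\infty,\infty]$. By l'H\^opital's rule and $|z_i(t)|\leq C_0t^{1/\alpha}$, this limit has absolute value at most $C_0$. Thus eventually $\|z'(t)\|_\infty\leq2C_0t^{1/\alpha-1}$. Since $t^-\geq t/2$,
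\[
\|z(t^-)-z(t)\|_\infty\leq4C_0\,t^{1/\alpha-1-\sigma}=C_1t^{-\rho}.
\]
The point $z^-=z(t^-)$ contradicts the choice of $z(t)$ and $\ell(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hardy}]
Put $F(x,y)=f(x)$. Starting from $t_0$, define levels $t_k\uparrow\infty$ by $t_k^-=t_{k-1}$. Since $t_k^{-\sigma}=t_k-t_k^-\leq1$, comparison with an integral gives
\begin{equation}
\sum_{k:\,t_k\geq s}t_k^{-\sigma}e^{-t_k}\leq e^{1-s},\qquad s\in\RR.
\label{eq:levels}
\end{equation}
A \emph{block} is a pair $Q=(k,z)$ with $k\geq0$ and $z\in t_k^{-\rho}\mathbb Z^{2d}$. Attach to it the sets
\[
H_Q^\circ=H_1(z,t_k),\qquad H_Q=H_2(z,t_k),\qquad H_Q^*=H_{C_1+6}(z,t_k).
\]
A \emph{child} of $Q$ is a block $Q'=(k-1,z')$ with $\|z'-z\|_\infty\leq(C_1+2)t_k^{-\rho}$. Each block has a bounded number of children, and $H_{Q'}\subset H_Q^*$ for each child. Let $u_Q$ be the Lebesgue mean of $F$ on $H_Q$, or zero if $H_Q$ is null.

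\emph{Step 1: local product structure.}
Let $X_Q,Y_Q\subset\RR^d$ be the two projections of $H_Q^*$. They are definable, hence Borel. Put
\[
e_Q=\int_{X_Q\times Y_Q}(f(x)-f(y))^2\,dx\,dy.
\]
Given $(x,y)\in X_Q\times Y_Q$, choose $(x,y')$ and $(x',y)$ in $H_Q^*$. Then $\|y'-m(x)\|\leq Mt_k^\rho$ and $\|y-y'\|\leq Ct_k^{-\rho}$. Expanding the square in \eqref{eq:W} gives
\[
A(x,y)\leq A(x,y')+C\leq t_k+C.
\]
In the same way, $A(y,x)\leq A(y,x')+C\leq t_k+C$. Hence $W\leq t_k+C$ on $X_Q\times Y_Q$. This product lies in the cube that defines $H_Q^*$, so at each level the products have bounded overlap. By \eqref{eq:levels},
\begin{equation}
\sum_{Q=(k,z)}t_k^{-\sigma}e^{-t_k}e_Q\leq C\,\cE(f).
\label{eq:energy}
\end{equation}
Let $c_Q$ be the mean of $f$ on $Y_Q$, or zero if $Y_Q$ is null. Since $H_Q^*\subset X_Q\times Y_Q$, Jensen's inequality gives $\int_{H_Q^*}(F-c_Q)^2d\lambda\leq e_Q$. Comparing each mean with $c_Q$, we obtain, for every child $Q'$ of $Q$,
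\begin{equation}
\int_{H_Q}(F-u_Q)^2d\lambda\leq e_Q,\qquad
\min\{\lambda(H_Q),\lambda(H_{Q'})\}(u_Q-u_{Q'})^2\leq4e_Q.
\label{eq:edge}
\end{equation}

\emph{Step 2: descending paths.}
We use a path argument of the kind in \citet{DS91}, with one path for each point of a compressed piece. Fix $T\geq1$ and put $j_k=\lceil Tt_k^{2\sigma}\rceil$. Steps from levels in $[t_k/2,t_k]$ have size between $t_k^{-\sigma}$ and $2t_k^{-\sigma}$. Since $\sigma\leq1/2$, there is $k_T$ such that, for $k\geq k_T$,
\begin{equation}
j_k\leq k,\qquad t_k/2\leq t_{k-j_k}\leq t_k-Tt_k^\sigma.
\label{eq:drop}
\end{equation}
Let $Q=(k,z)$ with $k\geq k_T$. Denote by $\mathcal R(Q)$ the blocks reached from $Q$ in at most $j_k$ passages to a child, including $Q$ itself. Denote by $\mathcal L(Q)$ those at level $k-j_k$. For any block $Q'$ at level $k'$, put $P_{Q'}=t_{k'}^{-1}\cN(H_{Q'})$, so that $\lambda(P_{Q'})=t_{k'}^{-2d}\lambda(H_{Q'})$.

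Take $\ell\in t_k^{-1}\cN(H_Q^\circ)$. Apply Lemma~\ref{lem:descent} successively $j_k$ times, and then round each resulting center to the nearest point of the grid at its level. This gives blocks $Q=Q_0,Q_1,\dots,Q_{j_k}$, each a child of the preceding one. Each $H_{Q_i}$ contains the corresponding unrounded piece $H_1$, so $\ell\in P_{Q_i}$ for every $i$. By the Cauchy--Schwarz inequality,
\[
u_Q^2\leq2\sum_{Q'\in\mathcal L(Q)}\mathbf 1_{P_{Q'}}(\ell)\,u_{Q'}^2
+2j_k\sum_{Q'\in\mathcal R(Q)}\ \sum_{\substack{Q''\in\mathcal R(Q)\\ \text{child of }Q'}}\mathbf 1_{P_{Q'}\cap P_{Q''}}(\ell)\,(u_{Q'}-u_{Q''})^2.
\]
The right side does not refer to the chosen path. Integrate over $\ell\in t_k^{-1}\cN(H_Q^\circ)$ and multiply by $t_k^{2d}$. By \eqref{eq:edge} and \eqref{eq:drop},
\begin{equation}
\lambda(H_Q^\circ)u_Q^2\leq C\sum_{Q'\in\mathcal L(Q)}\int_{H_{Q'}}F^2d\lambda+Cj_k\sum_{Q'\in\mathcal R(Q)}e_{Q'},
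\label{eq:path}
\end{equation}
where $C$ does not depend on $T$.

\emph{Step 3: summation.}
Put $\omega_k=t_k^{-N_0\sigma}e^{-t_k}$ and
\[
I=\sum_{k\geq0}\omega_k\int_{G\cap\{W\leq t_k\}}F^2d\lambda.
\]
By \eqref{eq:levels}, $I\leq C\int F^2d\nu<\infty$. For every $w\geq1$, the interval $[w,w+t_0]$ contains a level. Hence $I\geq c\int_GF^2W^{-N_0\sigma}d\nu$, and it suffices to bound $I$.

The levels $k<k_T$ contribute at most $C_T\int_Bf^2d\lambda$ for a large ball $B$. At any other level, the sets $H_Q^\circ$ cover $G\cap\{W\leq t_k\}$, and \eqref{eq:edge} gives
\[
\int_{H_Q^\circ}F^2d\lambda\leq2e_Q+2\lambda(H_Q^\circ)u_Q^2.
\]
After multiplication by $\omega_k$, the terms $e_Q$ sum to at most $C\cE(f)$, by \eqref{eq:energy}. For the other terms we use \eqref{eq:path}.

Fix $Q'=(k',z')$ and put $s=t_{k'}^\sigma\geq1$. If $Q'\in\mathcal R(Q)$ with $Q=(k,z)$, then \eqref{eq:drop} gives
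\[
0\leq k-k'\leq j_k\leq4Ts^2,\qquad \|z-z'\|_\infty\leq Cj_kt_k^{-\rho}.
\]
There are at most $C(Ts^2)^{2d+1}$ such blocks $Q$, with $C$ independent of $T$. Each has $\omega_k\leq\omega_{k'}$. If $Q'\in\mathcal L(Q)$, then even $\omega_k\leq e^{-Ts}\omega_{k'}$.

The sets $H_{Q'}$ have bounded overlap at each level. The first sums in \eqref{eq:path} therefore contribute at most
\[
C\sup_{s\geq1}\big\{(Ts^2)^{2d+1}e^{-Ts}\big\}\,I.
\]
Fix $T$ so large that this is at most $I/2$. In the second sums, the total coefficient of $e_{Q'}$ is at most
\[
C_T\,s^{4d+4}\omega_{k'}=C_T\,t_{k'}^{-\sigma}e^{-t_{k'}}.
\]
By \eqref{eq:energy}, these sums contribute at most $C_T\cE(f)$. Thus $I\leq I/2+C\cE(f)+C\int_Bf^2d\lambda$, which proves the proposition.
\end{proof}

For $\alpha=1$ we also need to control the complement of $G$. Let $\tau(r)=\mathbb P(\sqrt{2\gamma}\|Z\|>r)$, where $Z\sim N(0,I_d)$. Since $p\leq q_\gamma$ and $W\geq U(x)$,
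\[
\int_{\{\|y-m(x)\|>MW^\rho\}}f(x)^2W^{-N_0\rho}d\nu\leq\int f^2U^{-N_0\rho}\tau(MU^\rho)\,d\pi.
\]
On $\{\|x-m(y)\|>MW^\rho\}$, use $f(x)^2\leq2(f(x)-f(y))^2+2f(y)^2$ and the symmetry of $\nu$ and $W$. Together with Proposition~\ref{prop:hardy}, this yields, for $f\in L^2(\pi)$,
\begin{equation}
\int f(x)^2W^{-N_0\rho}d\nu\leq C_{M,\rho}\Big(\cE(f)+\int_Bf^2d\lambda\Big)+3\int f^2U^{-N_0\rho}\tau(MU^\rho)\,d\pi.
\label{eq:full}
\end{equation}

\subsection{From the inequality to convergence}
\label{sec:jumpproof}
Inner products and norms in this section are those of $L^2(\pi)$. We have
\[
\langle f,(I-R)f\rangle=\cE(f),\qquad \langle f,(I+R)f\rangle=\cE^+(f)+2\int f^2(1-a)\,d\pi.
\]
Apply \eqref{eq:full} to $|f|$ with $\rho=0$ and $3\tau(M)\leq1/2$. By \eqref{eq:local}, $\int f^2a\,d\pi\leq C\cE^+(f)+\|f\|^2/2$. Adding $\int f^2(1-a)\,d\pi$ to both sides shows that
\begin{equation}
I+R\geq cI\quad\text{on }L^2(\pi).
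\label{eq:bottom}
\end{equation}
The spectral theorem gives $\avar(f)=\langle f,(I+R)(I-R)^{-1}f\rangle\in[0,\infty]$ when $\pi f=0$. By \eqref{eq:bottom}, uniformly over such $f$,
\begin{equation}
\avar(f)\asymp\langle f,(I-R)^{-1}f\rangle=\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\cE(g)\}.
\label{eq:variational}
\end{equation}

Call a Borel function $h:\RR^d\to(0,1]$ \emph{admissible} if, for some ball $B$,
\[
\int f^2h\,d\pi\leq C\cE(f)+C\int_Bf^2d\lambda,\qquad f\in L^2(\pi).
\]
The next lemma is the usual weak Poincar\'e argument \citep{RW01,ALPW22}.

\begin{lemma}[Upper bounds]
\label{lem:upper}
If $h$ is admissible, then $\avar(f)\leq C\int(f-\pi f)^2h^{-1}d\pi$, and
\[
\Delta_K(n)\leq C\{\pi(h\leq s)+e^{-cns}\},\qquad 0<s\leq1.
\]
\end{lemma}

\begin{proof}
Admissibility and \eqref{eq:local} give $\int(g-g_B)^2h\,d\pi\leq C\cE(g)$. If $\pi f=0$, then
\[
\langle f,g\rangle^2=\langle f,g-g_B\rangle^2\leq C\,\pi(f^2/h)\,\cE(g).
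\]
The variance bound follows from \eqref{eq:variational}.

Let $0\leq f\leq1$ and $f_n=R^nf-\pi f$. Since $|f_n-(f_n)_B|\leq1$,
\[
\|f_n\|^2\leq\int(f_n-(f_n)_B)^2d\pi\leq Cs^{-1}\cE(f_n)+\pi(h\leq s).
\]
By \eqref{eq:bottom}, $\|f_n\|^2-\|f_{n+1}\|^2=\langle f_n,(I-R^2)f_n\rangle\geq c\,\cE(f_n)$. Iterating the resulting recursion gives
\[
\|f_n\|^2\leq\varepsilon_n:=\pi(h\leq s)+e^{-cns}.
\]
If an initial law has density $g\leq L$ with respect to $\pi$, apply this bound to $g/L$ as well. Reversibility gives
\[
|\langle g,R^{2n}f\rangle-\pi f|=|\langle R^ng-1,f_n\rangle|\leq L\varepsilon_n.
\]
From $x\in K$, the first accepted state has law $\widetilde R(x,\cdot)$, independently of the time at which it is accepted. This law is at most $L_K\pi$, because $W(x,y)\geq U(y)$ and $a_K:=\inf_Ka>0$. The distance to $\pi$ is nonincreasing in time, so $\Delta_K(3n)\leq(1-a_K)^n+L_K\varepsilon_n$. Adjusting the constants proves the claim.
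\end{proof}

\begin{lemma}[A lower bound]
\label{lem:lower}
For every ball $K$ there is $c>0$ such that $\Delta_K(n)\geq\frac12\pi(a\leq c/n)$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Choose $c<\min\{a_K,\pi(K)/2\}$. Then $S=\{a\leq c/n\}$ is disjoint from $K$. In stationarity, a given step enters $S$ with probability $\nu(S^c\times S)\leq c\,\pi(S)/n$. Starting from $\mu=\pi(\cdot\mid K)\leq\pi/\pi(K)$, we therefore have $\mu R^n(S)\leq c\,\pi(S)/\pi(K)\leq\pi(S)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Use Proposition~\ref{prop:hardy} with $\alpha=2$ and $M=2\sqrt\gamma$. It gives
\[
\int f^2a\,d\pi\leq C\cE(f)+C\int_Bf^2d\lambda,\qquad f\in L^2(a\pi).
\]
Apply this to $f-f_B$ and to $|f|$. By \eqref{eq:local},
\[
\int(f-\widetilde\pi f)^2a\,d\pi\leq C\cE(f),\qquad \int f^2a\,d\pi\leq C\cE^+(f).
\]
In $L^2(a\pi)$, the forms $\cE$ and $\cE^+$ are those of $I-\widetilde R$ and $I+\widetilde R$. This proves (a).

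The weight $h=a$ is admissible, so Lemmas~\ref{lem:upper} and~\ref{lem:lower} give (c) and the upper bound in (b). For the lower bound, assume $\pi f=0$ and use $\cE(g)\leq2\int g^2a\,d\pi$. Taking $g=f/(2\max\{a,\epsilon\})$ shows that the supremum in \eqref{eq:variational} is at least $\frac12\int f^2/\max\{a,\epsilon\}\,d\pi$. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{The acceptance profile}
\label{sec:profile}
From now on, $U$ and $\beta$ are subanalytic. By (T4), so are $b$ and $\Gamma$. Let
\[
Y(x,s)=\{y:W(x,y)<U(x)+s\}.
\]
This set lies in the ball of radius $\sqrt{4\gamma s}$ about $m(x)$. By \eqref{eq:p},
\begin{equation}
a(x)=c_\gamma\int_0^\infty e^{-s}\lambda(Y(x,s))\,ds.
\label{eq:layer}
\end{equation}
Since $Y(x,s)$ increases with $s$, it follows that, for every $s>0$,
\begin{equation}
c_\gamma e^{-s}\lambda(Y(x,s))\leq a(x)\leq c_\gamma\lambda(Y(x,s))+Ce^{-s/2}.
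\label{eq:aY}
\end{equation}

\begin{lemma}
\label{lem:barrier}
There is $N$ such that, for every $x$,
\[
b(x)\leq CU(x)^N,\qquad \lambda(Y(x,b(x)+1))\geq cU(x)^{-N},
\]
and $cU(x)^{-N}e^{-b(x)}\leq a(x)\leq CU(x)^Ne^{-b(x)}$.
\end{lemma}

\begin{proof}
The function $b$ is locally bounded and the sets $\{U<t\}$ are bounded. Applying (S1) to $\sup_{U<t}b$ gives the first estimate.

Let $r(x)$ be the inradius of $Y(x,b(x)+1)$, truncated at one. We claim that $r$ is bounded away from zero on bounded sets. Otherwise take a bounded sequence with $r(x_j)\to0$. After passing to a subsequence, $(x_j,U(x_j),m(x_j))$ converges to some $(x_*,U_*,m_*)$. Then $W(x_j,\cdot)$ converges uniformly on bounded sets to the subanalytic function
\[
W_*(y)=\max\Big\{U_*+\frac{\|y-m_*\|^2}{4\gamma},\ U(y)+\frac{\|x_*-m(y)\|^2}{4\gamma}\Big\}.
\]
All these functions dominate the coercive function $U$, so their essential infima converge to $w_*=\essinf W_*$. By (T4), the set $\{W_*<w_*+1/2\}$ contains a ball. That ball lies in $Y(x_j,b(x_j)+1)$ for large $j$, a contradiction.

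Applying (S1) to $\inf_{U<t}r$ gives the second estimate. The lower bound on $a$ now follows from \eqref{eq:aY}. Finally, $Y(x,s)$ is null for $s\leq b(x)$, so \eqref{eq:layer} gives $a\leq C(1+b)^{d/2}e^{-b}$.
\end{proof}

\begin{lemma}
\label{lem:profile}
If $\Gamma$ is unbounded, then $\Gamma(t)\sim c_*t^\kappa$ with $c_*>0$ and rational $\kappa>0$; put $\chi(t)=c_*t^\kappa$. If $\Gamma$ is bounded, there are $s_0>0$ and a rational $\kappa\geq0$ such that
\begin{equation}
\lambda(Y(x,s_0))\geq cU(x)^{-\kappa}\quad\text{for almost every }x;
\label{eq:Ylower}
\end{equation}
put $\chi(t)=\kappa\log t$. These can be chosen so that, whenever $\kappa>0$, we have $-\log\underline a(t)\sim\chi(t)$ and, for every $\epsilon\in(0,1)$ and all large $t$,
\begin{equation}
\pi\big(U<t,\ a\leq e^{-(1-\epsilon)\chi(t)}\big)\geq e^{-(1+\epsilon)t}.
\label{eq:sticky}
\end{equation}
\end{lemma}

\begin{proof}
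Suppose that $\Gamma$ is unbounded. Its asymptotic form is given by (S1). By Lemma~\ref{lem:barrier}, $-\log a=b+O(\log t)$ on $\{U<t\}$, so $-\log\underline a(t)\sim\chi(t)$. The sets $\{U<t,\ b>\Gamma(t)-1\}$ form a subanalytic family of positive measure. By (S1), their $\pi$-mass is at least $ct^{-N}e^{-t}$. This proves \eqref{eq:sticky}.

Suppose that $\Gamma$ is bounded. With $V$ as in Lemma~\ref{lem:compress}, define
\[
v(t,s)=\essinf\{V(Y(x,s)):U(x)<t\},\qquad s\geq1+\sup\Gamma,\quad t\text{ large}.
\]
This function is subanalytic. It is positive by Lemma~\ref{lem:barrier} and \eqref{eq:proxy}.

Apply (S2) to $v$. By (S1), there is $\eta>0$ such that each boundary function and each center $\vartheta$ is, for large $t$, either bounded or of constant sign with modulus at least $t^{2\eta}$. Choose $s_0>1+\sup\Gamma$ larger than twice all the bounds. For large $t$, the region $s_0\leq s\leq t^\eta$ lies in a single band. On it, $|s-\vartheta(t)|$ is comparable either to $s$ or to $|\vartheta(t)|$. Therefore
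\[
v(t,s)\asymp t^{-\kappa}s^q,\qquad s_0\leq s\leq t^\eta,\quad t\text{ large},
\]
for rational $\kappa$ and $q$. Since $v$ is nonincreasing in $t$, we have $\kappa\geq0$. Taking $s=s_0$ and integer $t$ gives \eqref{eq:Ylower}. By \eqref{eq:aY}, $\underline a(t)\geq ct^{-\kappa}$.

Now let $\kappa>0$ and take a small rational $\delta>0$. The sets
\[
S_t=\{x:U(x)<t,\ V(Y(x,t^\delta))<2v(t,t^\delta)\}
\]
form a subanalytic family of positive measure, so $\pi(S_t)\geq ct^{-N}e^{-t}$ for large $t$. By \eqref{eq:proxy} with exponent $\delta$ and by \eqref{eq:aY}, we have $a\leq t^{-\kappa+C\delta}$ on $S_t$ for large $t$, where $C$ does not depend on $\delta$. Since $\delta$ is arbitrarily small, this proves \eqref{eq:sticky} and $-\log\underline a(t)\sim\kappa\log t$.
\end{proof}

\subsection{Proof of the classification}
\label{sec:rateproof}
\begin{proof}[Proof of Theorem~\ref{thm:rates}]
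Lemma~\ref{lem:profile} gives the three alternatives for $\underline a$. Regime (III) corresponds to unbounded $\Gamma$. For bounded $\Gamma$, regime (I) corresponds to $\kappa=0$ and regime (II) to $\kappa>0$.

\emph{Upper bounds in (I) and (II).}
Take $\rho=0$ in (I), and any rational $\rho\in(0,1/2]$ in (II). On $Y(x,s_0)$ we have $W\leq(1+s_0)U(x)$. Hence \eqref{eq:Ylower} gives
\[
\int p(x,y)W(x,y)^{-N_0\rho}\,dy\geq c_1U(x)^{-\kappa-N_0\rho}\quad\text{almost everywhere}.
\]
Choose $M$ so that $3\tau(Mt^\rho)\leq\frac12c_1t^{-\kappa}$ for all $t\geq1$. The last term of \eqref{eq:full} can then be absorbed, so $h=U^{-\kappa-N_0\rho}$ is admissible.

In (I), $h=1$, and Lemma~\ref{lem:upper} with $s=1/2$ gives the geometric bound. In (II), Lemma~\ref{lem:upper} and \eqref{eq:tail} give, for $t\geq1$,
\[
\Delta_K(n)\leq Ce^{-t/2}+C\exp(-cnt^{-\kappa-N_0\rho}).
\]
Take $t=n^{1/(1+\kappa+N_0\rho)}$ and put $\theta=1/(1+\kappa)$. Since $\rho$ is arbitrarily small, for every $\epsilon>0$,
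\begin{equation}
\Delta_K(n)\leq C_\epsilon\exp(-n^{\theta-\epsilon}).
\label{eq:stretch}
\end{equation}

\emph{Both bounds in (III).}
Use Proposition~\ref{prop:hardy} with $\alpha=1$, $\rho=1/2$ and $G=\RR^{2d}$. Restricting to $Y(x,b(x)+1)$ and using Lemma~\ref{lem:barrier},
\[
\int p(x,y)W(x,y)^{-N_0/2}\,dy\geq cU(x)^{-N}e^{-b(x)}.
\]
Since $b\leq\Gamma(U+1)$ almost everywhere, $h=\exp(-(1+\epsilon)c_*U^\kappa)$ is admissible for each $\epsilon\in(0,1)$. Lemma~\ref{lem:upper} with $s=n^{\epsilon-1}$, together with \eqref{eq:tail}, gives
\[
\Delta_K(n)\leq C\exp\bigg(-(1-\epsilon)\Big(\frac{(1-\epsilon)\log n}{(1+\epsilon)c_*}\Big)^{1/\kappa}\bigg)+Ce^{-cn^\epsilon}.
\]
Conversely, choose $t$ with $(1-\epsilon)c_*t^\kappa=\log(n/c)$, where $c$ is the constant of Lemma~\ref{lem:lower}. That lemma and \eqref{eq:sticky} give $\Delta_K(n)\geq\frac12e^{-(1+\epsilon)t}$ for large $n$. Letting $\epsilon\downarrow0$ proves (III).

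\emph{Lower bound in (II).}
Lemma~\ref{lem:lower} is not sharp in this regime, so we use a splitting argument \citep{Num78}. Let $\mu=\pi(\cdot\mid K)$. Choose $\epsilon_0>0$ with $p(x,y)\,dy\geq\epsilon_0\mu(dy)$ for $x\in K$. Define the sub-Markov kernel $R_0(x,\cdot)=R(x,\cdot)-\epsilon_0\mathbf 1_K(x)\mu$, and put
\[
T_n=\pi R_0^n\mathbf 1\geq\int(1-a)^nd\pi,\qquad
\delta_n=T_{n-1}-T_n=\epsilon_0\,\pi R_0^{n-1}(K).
\]
Expanding $R^{n-1}$ at the first occurrence of $R-R_0$ gives
\[
\pi=\pi R_0^{n-1}+\sum_{k=1}^{n-1}\delta_k\,\mu R^{n-1-k}.
\]
Evaluate this on $K$ and use $\sum_{k<n}\delta_k=1-T_{n-1}$. We obtain
\begin{equation}
\pi(K)T_{n-1}\leq\frac{\delta_n}{\epsilon_0}+\sum_{j=0}^{n-2}\delta_{n-1-j}\,\Delta_K(j).
\label{eq:renewal}
\end{equation}

Fix $0<\epsilon<\min\{\theta/2,1-\theta\}$. For a large integer $J$, set
\[
L=\big\lceil J^{(1-\theta+2\epsilon)/(1-\theta-\epsilon)}\big\rceil,\qquad \eta=L^{\theta-1+\epsilon}.
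\]
Apply \eqref{eq:sticky} at $t=L^\theta$. Since $\kappa\theta=1-\theta<1$, for large $J$ we get
\[
T_L\geq\exp\big(-2L^\theta-2L^{\theta+\epsilon\kappa\theta}\big)>e^{-\eta L}.
\]
Choose $n\in\{0,\dots,L\}$ to maximize $e^{\eta n}T_n$. As $T_0=1$, we have $n\geq1$. For $0\leq i<n$,
\[
\delta_{n-i}\leq T_{n-i-1}-T_n\leq(e^{\eta(i+1)}-1)T_n.
\]
Use this bound for $\delta_n$ and for the terms $j<J$ of \eqref{eq:renewal}. The terms $j\geq J$ sum to at most $\Delta_K(J)$. Dividing by $T_n\geq T_L$ yields
\begin{equation}
\pi(K)\leq\frac{e^\eta-1}{\epsilon_0}+\sum_{j<J}(e^{\eta(j+2)}-1)\Delta_K(j)+\frac{\Delta_K(J)}{T_L}.
\label{eq:renewal2}
\end{equation}
The choice of $L$ ensures that $\eta j\leq j^{\theta-2\epsilon}$ for $j<J$. Also $\eta\to0$ as $J\to\infty$. By \eqref{eq:stretch} and dominated convergence, the first two terms on the right of \eqref{eq:renewal2} tend to zero. Hence, for all large $J$,
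\[
\Delta_K(J)\geq\tfrac12\pi(K)\exp(-L^{\theta+\epsilon}).
\]
Letting $\epsilon\downarrow0$ proves (II).
\end{proof}

\subsection{Proofs of the corollaries}
\label{sec:corproof}
\begin{proof}[Proof of Corollary~\ref{cor:drift}]
(a) The exponent $\kappa$ exists by (T4) and (S1). By (G$_2$),
\[
W(x,y)\geq\max\{\|y-m(x)\|^2/(4\gamma),\ c\|y\|^2\}\geq c\|m(x)\|^2.
\]
For $\|y\|\leq1$, we also have $W(x,y)\leq C(U(x)+\|m(x)\|^2)$. Since $\|m(x)+\gamma\beta(x)\|^2=\|x\|^2\leq CU(x)$, it follows that
\[
c\|\beta\|^2-CU\leq b\leq C(\|\beta\|^2+U).
\]
If $\kappa\leq1$, then $\Gamma(t)=O(t)$, and each possible regime of Theorem~\ref{thm:rates} gives a polynomial upper bound. If $\kappa>1$, then $\Gamma(t)\asymp t^\kappa$, which is regime (III). In this case \eqref{eq:sticky} gives $\pi(1/a)=\infty$. The function $|\mathbf 1_S-\pi(S)|$ is bounded away from zero, so Theorem~\ref{thm:jump}(b) gives $\avar(\mathbf 1_S)=\infty$.

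(b) At a continuity point $x$ of $U$, letting $y\to x$ gives $b(x)\leq\frac\gamma4\sup\|\beta\|^2$. By (T4), $\Gamma$ is bounded, so (I) or (II) holds. Section~\ref{sec:rateproof} shows that some weight $U^{-N}$ is admissible. Apply the variance bound of Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The potential and the drift are semialgebraic and locally bounded, and (G$_2$) holds. The potential is locally Lipschitz, and $\beta=\nabla U$ almost everywhere \citep{BP21}. The chain rule gives $\|\nabla_x\Phi_x(\xi_i)\|\leq C(1+\|x\|)^{D-1}$ almost everywhere. With the normalization $U\geq1$,
\[
\|\nabla U\|\leq\|x\|+CU^{1/2}(1+\|x\|)^{D-1}\leq CU^{D/2}.
\]

For the reverse bound, set all biases to zero. Since some $\xi_i\neq0$, we can choose weights with $\sum_i\|\Phi_x(\xi_i)\|^2=1$. Multiply each of the first $D-1$ weight matrices by a large number $s$, and the last by $rs^{2-D}$, where $r\in[0,1]$. By positive homogeneity, every output is multiplied by $rs$.

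As $r$ varies, the parameters trace a segment of length $Cs^{2-D}$. It lies in the open set $\{U<C's^2\}$, and $U$ increases by at least $s^2/4$ between its endpoints. Since $U$ is locally Lipschitz, $\esssup_{U<C's^2}\|\nabla U\|\geq cs^D$. Thus $\kappa=D$ in Corollary~\ref{cor:drift}(a). The clipped drift is bounded and semialgebraic, so Corollary~\ref{cor:drift}(b) gives the last assertion.
\end{proof}

\end{document}
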